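# Multiscale Halpern Iteration for Monotone Inclusions with Costly Operator Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone inclusions whose $L$-Lipschitz operator $F$ can only be estimated, at a price that grows with the accuracy. As in recursive variance reduction, we assume that one can estimate values of $F$ and differences $F(\mathbf u)-F(\mathbf v)$, the latter with root-mean-square error $\delta\|\mathbf u-\mathbf v\|$ for a chosen tolerance $\delta$. The estimates may be biased. We introduce a multiscale Halpern iteration that reaches residual $\epsilon$ from initial distance $D$ using one value estimate and, simultaneously for every $\delta$, only $\widetilde O(\delta D/\epsilon)$ difference estimates of tolerance at most $\delta$. For $\delta$ between roughly $\epsilon/D$ and $L$, these counts are optimal up to logarithms among dimension-free methods. If the price grows as the power $\gamma$ of the inverse tolerance, the optimal dimension-free expected cost is $\Theta(\epsilon^{-\max\{1,\gamma\}})$ for every $\gamma\neq1$. At $\gamma=1$ a polylogarithmic overhead is necessary and sufficient. Value estimates alone require $\Omega(\epsilon^{-1-\gamma/2})$. As an application, stochastic monotone inclusions in $\mathbb R^d$ with bounded variance and mean-square Lipschitz samples can be solved with $\widetilde O(\sqrt d/\epsilon)$ quantum queries to a two-point oracle.

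## 1 Introduction

Convex-concave min-max problems, monotone games and constrained convex programs can all be written as monotone inclusions. In applications the operator is often an expectation or a limit of discretizations, so it can only be estimated, and better estimates cost more. Reaching residual $\epsilon$ then carries two unavoidable costs. One is the order $1/\epsilon$ evaluations needed in high dimension even when evaluations are exact. The other is the price of one evaluation with error $\epsilon$. Must an algorithm pay their product, or only their sum?

For Monte Carlo estimates, the second cost is $\epsilon^{-2}$. Cai, Song, Guzmán and Diakonikolas (2022) reached the product $\epsilon^{-3}$ by combining Halpern iteration with estimates of operator *differences*, which are cheap when the two points are close. Chen and Luo (2024) then reached $\widetilde O(\epsilon^{-2})$ without using differences.

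The latter result depends on a special feature of Monte Carlo: averaging noise over iterations is as efficient as improving a single estimate. This fails for stratified sampling, quadrature and quantum mean estimation, where error $\tau$ can cost $\tau^{-\gamma}$ with $\gamma<2$. Running the method of Chen and Luo with unbiased estimates of variance $\epsilon$ then costs $\widetilde O(\epsilon^{-1-\gamma/2})$, which is polynomially more than the sum. We show that difference estimates are exactly what is needed to close this gap.

### 1.1 Contributions

Let $F$ be monotone and $L$-Lipschitz, let $D$ bound the initial distance to a solution, and put $\kappa=LD/\epsilon$. We allow an additional maximal monotone term with a computable resolvent, such as a constraint. Values and differences of $F$ are available at any requested root-mean-square tolerance, with arbitrary bias.

**The accuracy that is needed.** Our method makes one value call and $O(\kappa)$ difference calls. For every $\delta$, only $O(\frac{\delta D}{\epsilon}\log^2\kappa)$ of the difference calls have tolerance at most $\delta$ (Theorem 3.2). This schedule does not depend on how accuracy is priced. Every dimension-free method needs $\Omega(\frac{\delta D}{\epsilon\sqrt{\log\kappa}})$ calls of comparable accuracy, on a single instance, for all $\delta$ from $16\epsilon\sqrt{\log\kappa}/D$ to $L$ (Theorem 6.1).

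**The optimal cost.** Suppose that a value with error $\delta D$ and a difference with tolerance $\delta$ each cost $1+(L/\delta)^\gamma$. Theorems 3.3 and 6.1 give the following bounds on the worst-case expected cost of dimension-free methods.

| Exponent | Values and differences | Values only |
|---|---|---|
| $0<\gamma<1$ | $\Theta(\kappa)$ | $\Omega(\kappa^{1+\gamma/2})$ |
| $\gamma=1$ | $\Omega(\kappa\log^{1/2}\kappa)$ and $O(\kappa\log^{5/2}\kappa)$ | $\Omega(\kappa^{3/2})$ |
| $\gamma>1$ | $\Theta(\kappa^\gamma)$ | $\Omega(\kappa^\gamma+\kappa^{1+\gamma/2})$ |

For $\gamma<1$, inexactness costs only a constant factor. For $\gamma>1$, solving the inclusion costs a constant times as much as evaluating the operator once to accuracy $\epsilon$. Differences give a polynomial gain for every $\gamma<2$.

**Consequences.** Under the distributional assumptions of Cai et al. (2022), quantum access to the samples gives complexity $\widetilde O(\sqrt d/\epsilon)$, which is that of estimating one mean. We also obtain classical rates faster than $\epsilon^{-2}$ when seeds can be chosen and the samples are suitably Lipschitz in the seed. Further results cover sums of many operators and sharp problems.

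### 1.2 Techniques

We arrange the difference estimates in a binary tree over the iterations, as in nested variance reduction (Zhou et al., 2018) and private optimization (Asi et al., 2021). If the iterates move at speed $O(\epsilon/L)$, a difference spanning $2^j$ steps needs tolerance about $2^{-j}L$, and about $2^{-j}\kappa$ such differences occur. These are the desired counts.

The difficulty is to keep the iterates slow. A monotone operator can act as a rotation of small frequency $\omega$, which an extragradient-type step damps only at rate $\omega^2$. Errors that persist for $1/\omega$ steps can resonate with this rotation. The iterates then speed up, which enlarges the next errors.

We replace the previous iterate in the Halpern update by a mixture of logarithmically many moving averages. The mixture damps frequency $\omega$ at a rate close to $|\omega|$, much like a discretized fractional derivative (Lubich, 1986). Anchors on several scales also appear in recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024). Our explicit step is the forward-reflected step of Malitsky and Tam (2020).

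The analysis applies monotonicity at all dyadic time lags and combines the inequalities by Parseval's identity. This is a multiplier argument in the tradition of Zames and Falb (1968) and Lessard et al. (2016). The result, Lemma A.2, bounds the residuals and the movement on every time scale by the errors. The errors are in turn bounded by a small multiple of the movement, which closes the argument.

### 1.3 Related work

**Halpern iteration.** The iteration of Halpern (1967) was brought to monotone inclusions by Diakonikolas (2020). Anchored methods attain the optimal $O(\kappa)$ exact evaluations (Yoon and Ryu, 2021).

**Stochastic settings and variance reduction.** Alacaoglu (2026) obtains near-optimal Monte Carlo rates with constraints. Yoon and Loizou (2026) obtain them by dual anchoring, and Lee and Kim (2026) reach $O(\epsilon^{-2})$ with same-sample access. Finite sums are treated by Cai et al. (2024) and Zhou (2026). These works concern sampling at the Monte Carlo rate. Our theorem recovers the rate $O(\epsilon^{-2})$ at $\gamma=2$, and we do not claim that rate as new.

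**Costly accuracy.** Hu et al. (2021) and Paing and Jacot (2026) study minimization when more accurate gradients cost more, using randomized multilevel estimators. The latter work is closest to ours in its cost model, and its regimes change at $\gamma=2$. With difference estimates, the threshold for monotone inclusions is $\gamma=1$. Sidford and Zhang (2023) apply quantum mean estimation to minimization. Their bounds include $\widetilde O(d^{3/2}/\epsilon)$ and $\widetilde O(d^{5/8}\epsilon^{-3/2})$ for the optimality gap of convex problems, without smoothness assumptions.

**Sliding.** Sliding methods evaluate two summands at different frequencies (Lan, 2016; Kovalev et al., 2022). The recursive extension of Borodich and Kovalev (2025) loses a factor exponential in the number of summands. With logarithmically many accuracy levels, such a loss is polynomial in $\kappa$.

## 2 Preliminaries

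Norms are Euclidean and logarithms are to base two. For a random vector, $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.

**Monotone inclusion.** We seek $\mathbf u$ with
$$\mathbf 0\in F(\mathbf u)+G(\mathbf u).\tag{MI}$$
Here $F:\mathbb R^d\to\mathbb R^d$ is monotone and $L$-Lipschitz, and $G$ is maximal monotone with exactly computable resolvents. The sum $F+G$ is then maximal monotone. We assume that the solution set $\mathcal U^*$ is nonempty and that $\operatorname{dist}(\mathbf u_0,\mathcal U^*)\le D$. The bounds $L$ and $D$ are known, and $\kappa=LD/\epsilon\ge2$. Accuracy is measured by
$$\operatorname{res}(\mathbf u)=\operatorname{dist}(\mathbf 0,F(\mathbf u)+G(\mathbf u)).$$

For $\mu>0$ and $\mathbf g\in G(\mathbf v)$,
$$\|\mathbf v-\mathbf u_0\|\le \operatorname{dist}(\mathbf u_0,\mathcal U^*)+\mu^{-1}\|F(\mathbf v)+\mathbf g+\mu(\mathbf v-\mathbf u_0)\|.\tag{2.1}$$
To see this, let $\bar{\mathbf v}$ be the zero of $F+G+\mu(\cdot-\mathbf u_0)$. Firm nonexpansiveness of the resolvent bounds $\|\bar{\mathbf v}-\mathbf u_0\|$ by the first term. Strong monotonicity bounds $\|\mathbf v-\bar{\mathbf v}\|$ by the second.

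**Access to the operator.** The first two assumptions hold throughout. Their bounds are conditional on everything that precedes the call, and the errors may otherwise depend on the past in any way.

**Assumption 1 (Value calls).** For $\tau>0$, the call $\mathsf{Val}(\mathbf u;\tau)$ returns $Y$ with $\|Y-F(\mathbf u)\|_{\rm rms}\le\tau$.

**Assumption 2 (Difference calls).** For $\delta>0$, the call $\mathsf{Diff}(\mathbf u,\mathbf v;\delta)$ returns $Y$ with $\|Y-(F(\mathbf u)-F(\mathbf v))\|_{\rm rms}\le\delta\|\mathbf u-\mathbf v\|$.

For a run of an algorithm, $\mathcal N(\delta)$ denotes the number of difference calls with tolerance at most $\delta$ plus the number of value calls with tolerance at most $\delta D$. The next assumption is used only where stated. Constants in the resulting cost bounds may depend on $\gamma$.

**Assumption 3 (Power cost).** For some $\gamma,\sigma>0$, a value call costs $1+(\sigma/\tau)^\gamma$ and a difference call costs $1+(L/\delta)^\gamma$.

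**Removing bias.** When accuracy is cheap, bias can be removed by the randomized truncation of Rhee and Glynn (2015); see also Paing and Jacot (2026).

**Lemma 2.1.** *Under Assumption 3 with $\gamma\le1$, a conditionally unbiased difference call of tolerance $\delta$ can be simulated at expected cost $O(1+(L/\delta)^\gamma)$.*

*Proof.* Request $Y_l=\mathsf{Diff}(\mathbf u,\mathbf v;2^{-l}\delta/21)$ for $l=0,1,\dots$. After each call, continue with probability $1/3$, using a fresh coin. If $\Lambda$ is the last index, return
$$Y=Y_0+\sum_{l=1}^{\Lambda}3^l(Y_l-Y_{l-1}).$$
Couple this with the infinite sequence of answers obtained by always continuing. Then $\Lambda$ is independent of that sequence and $\mathbb P(\Lambda\ge l)=3^{-l}$. The rms error is at most
$$\Big(1+3\sum_{l\ge1}(\sqrt3/2)^l\Big)\frac{\delta}{21}\|\mathbf u-\mathbf v\|\le\delta\|\mathbf u-\mathbf v\|.$$
The series converges in mean square, so $\mathbb EY=\lim_l\mathbb EY_l=F(\mathbf u)-F(\mathbf v)$. The expected cost is $\sum_l3^{-l}(1+(21\cdot2^lL/\delta)^\gamma)$. ∎

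## 3 Multiscale Halpern Iteration for Monotone Lipschitz Operators

The method runs in stages indexed by $J\ge5$. It has a damping parameter $\theta\in(0,1/4]$ and two absolute constants, $P\in\mathbb N$ and $\eta_0\in(0,1/16]$, which are fixed in Lemma A.3. Put
$$\alpha=1-\theta,\qquad \eta=\eta_0/L,\qquad \lambda_J=5\cdot2^{-\alpha J},\qquad \mu_J=\lambda_J/\eta.$$
Within stage $J$, define for $0\le j\le J$
$$\theta_j=\theta+\frac1{(1+\min\{j,J-j\})^2},\qquad c_j=\frac{\theta_j2^{-\alpha j}}{\sum_{l=0}^J\theta_l2^{-\alpha l}}.$$
The *level* $j(k)$ of an integer $k\ge1$ is the largest $j\le J$ such that $2^j$ divides $k$.

> **Algorithm 1: Stage $J$**
>
> **Input:** anchor $\mathbf u_0$, starting point $\mathbf v_0$, estimate $\widetilde F_0$, tolerances $\delta_0,\dots,\delta_J$.
>
> **Initialize:** $N=P2^J$, $\widetilde F_{-1}=\widetilde F_0$, and $\mathbf h_0^j=\mathbf v_0$ for $0\le j\le J$.
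>
> **For** $k=1,\dots,N$:
> 1. $\mathbf y_k=\lambda_J\mathbf u_0+(1-\lambda_J)\sum_jc_j\mathbf h^j_{k-1}-\eta(2\widetilde F_{k-1}-\widetilde F_{k-2})$.
> 2. $\mathbf v_k=(\mathrm{Id}+\eta G)^{-1}(\mathbf y_k)$.
> 3. $\mathbf h_k^j=(1-2^{-j})\mathbf h_{k-1}^j+2^{-j}\mathbf v_k$ for all $j$.
> 4. With $j=j(k)$, set $\widetilde F_k=\widetilde F_{k-2^j}+\mathsf{Diff}(\mathbf v_k,\mathbf v_{k-2^j};\delta_j)$.
>
> **Return** $\mathbf v_k$ for an independent uniform $k\in\{N-2^J+1,\dots,N\}$.

Let $J_*$ be the smallest $J\ge5$ with $\mu_J\le\epsilon/(3D)$. Since $\mu_4\ge4L$ and $\mu_{J-1}\le2\mu_J$,
$$\frac{\epsilon}{6D}<\mu_{J_*}\le\frac{\epsilon}{3D},\qquad 2^{\alpha J_*}=\Theta(\kappa).\tag{3.1}$$

> **Algorithm 2: Multiscale Halpern**
>
> 1. $\bar F=\mathsf{Val}(\mathbf u_0;\epsilon/24)$.
> 2. $\mathbf v=(\mathrm{Id}+\mu_4^{-1}G)^{-1}(\mathbf u_0-\mu_4^{-1}\bar F)$.
> 3. For $J=5,\dots,J_*$, replace $\mathbf v$ by the output of stage $J$, started from $\mathbf v_0=\mathbf v$ with $\widetilde F_0=\bar F+\mathsf{Diff}(\mathbf v,\mathbf u_0;\mu_J/8)$.
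>
> **Return** $\mathbf v$.

We refer to the difference calls displayed in line 3 of Algorithm 2 as *refresh calls*. The tolerances of a stage are *admissible* if
$$\sum_{j=0}^J2^{\alpha j}\delta_j\le\theta L,\tag{3.2}$$
or if the calls inside the stage are conditionally unbiased and
$$\sum_{j=0}^J\big(2^{\alpha j}\delta_j/\theta_j\big)^2\le L^2.\tag{3.3}$$

The following theorem is proved in Appendix A.

**Theorem 3.1.** *Let $\theta\in(0,1/4]$ and suppose that every stage has admissible tolerances. Then Algorithm 2 returns $\mathbf v$ with $\|\operatorname{res}(\mathbf v)\|_{\rm rms}\le\epsilon$ after $O(\kappa^{1/\alpha})$ iterations. This also holds for a random $\mathbf u_0$ with $\|\operatorname{dist}(\mathbf u_0,\mathcal U^*)\|_{\rm rms}\le D$.*

It remains to choose the tolerances. Stage $J$ makes at most $P2^{J-j}$ calls at level $j$.

### 3.1 One Schedule for All Cost Functions

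**Theorem 3.2.** *Under Assumptions 1 and 2, Algorithm 2 can be run so that it attains $\|\operatorname{res}(\mathbf v)\|_{\rm rms}\le\epsilon$ with one value call and $O(\kappa)$ difference calls and resolvents. Its tolerances are fixed in advance, and for an absolute constant $C$,*
$$\mathcal N(\delta)\le C\,\frac{\delta D}{\epsilon}\log^2\kappa\qquad\text{for every }\delta>0.$$

*Proof.* Take $\theta=1/(4\log\kappa)$ and $\delta_j=\theta L2^{-\alpha j}/(J+1)$, so that (3.2) holds. By (3.1), $2^{J_*}=O(\kappa)$.

If $\delta_j\le\delta$, then $2^{-j}\le\delta(J+1)/(\theta L)$. Stage $J$ therefore makes at most $2P2^J\delta(J+1)/(\theta L)$ calls of tolerance at most $\delta$. The sum over stages is $O(\kappa\delta L^{-1}\log^2\kappa)$.

The refresh tolerances form a geometric sequence whose smallest term is $\Theta(\epsilon/D)$. Together with the value call, they contribute $O(\delta D/\epsilon)$. ∎

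Equivalently, the $k$-th smallest difference tolerance satisfies
$$\delta_{(k)}\ge\frac{k\epsilon}{CD\log^2\kappa}.\tag{3.4}$$
This bounds the total cost for any price that is nonincreasing in the tolerance.

### 3.2 Improved Complexity for Power Costs

Define
$$\Phi_\gamma(\kappa)=\begin{cases}\kappa,&\gamma<1,\\ \kappa\log^{5/2}\kappa,&\gamma=1,\\ \kappa^\gamma,&\gamma>1.\end{cases}$$

**Theorem 3.3.** *Under Assumptions 1–3, one can attain $\|\operatorname{res}(\mathbf v)\|_{\rm rms}\le\epsilon$ at expected cost*
$$O\big((\sigma/\epsilon)^\gamma+\Phi_\gamma(\kappa)\big),$$
*using $O(\kappa^{\max\{1,\gamma\}})$ resolvents. For $\gamma>1$ the cost is deterministic.*

*Proof.* The value call costs $O(1+(\sigma/\epsilon)^\gamma)$. The refresh calls cost $O(\log\kappa+\kappa^\gamma)$ in total. It remains to bound the cost inside the stages.

*Case $\gamma>1$.* Take
$$\theta=\tfrac14(1-1/\gamma),\qquad\delta_j=\tfrac12\theta^2L\,2^{-\alpha j-\theta(J-j)}.$$
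Since $\theta/(1-2^{-\theta})\le1.6$, condition (3.2) holds. Using $\gamma(\alpha-\theta)=(\gamma+1)/2$, the cost of stage $J$ is
$$O\Big(2^{\alpha\gamma J}\sum_{j\le J}2^{-(\gamma-1)(J-j)/2}\Big)=O(2^{\alpha\gamma J}).$$
By (3.1), the sum over stages is $O(\kappa^\gamma)$. Also $1/\alpha\le\gamma$, which bounds the number of resolvents.

*Case $\gamma\le1$.* Use the unbiased calls of Lemma 2.1, with $\theta=1/(4\log\kappa)$ and
$$\delta_j=\tfrac12L2^{-j}\max\big\{(1+j)^{-3},\ \theta(J+1)^{-1/2}\big\}.$$
Because $\theta_j\ge\max\{\theta,(1+j)^{-2}\}$, the left side of (3.3) is at most
$$\frac{L^2}{4}\sum_{j=0}^J\Big(\frac1{(1+j)^2}+\frac1{J+1}\Big)\le L^2.$$
For $\gamma<1$, the expected cost of stage $J$ is $O\big(2^J\sum_j2^{-(1-\gamma)j}(1+j)^{3\gamma}\big)=O(2^J)$. For $\gamma=1$ it is $O(2^J(J+1)^{3/2}/\theta)$. Summing and using $2^{J_*}=O(\kappa)$ completes the proof. ∎

## 4 Restarting Under a Sharpness Condition

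Suppose that for a known $\nu\in(0,L]$,
$$\operatorname{res}(\mathbf u)\ge\nu\operatorname{dist}(\mathbf u,\mathcal U^*)\qquad\text{for all }\mathbf u\in\operatorname{dom}G.\tag{4.1}$$
This follows from strong monotonicity with modulus $\nu$, and also from the sharpness condition of Cai et al. (2022).

**Corollary 4.1.** *Under Assumptions 1–3 and (4.1), rms residual $\epsilon\le\nu D/2$ can be attained at expected cost*
$$O\big((\sigma/\epsilon)^\gamma+\Phi_\gamma(2L/\nu)\log(\nu D/\epsilon)\big).$$

*Proof.* In round $s=0,1,\dots$, apply Theorem 3.3 from the previous output, with distance bound $D_s=2^{-s}D$ and target $\nu D_s/2$. Theorem 3.1 permits this random starting point. By (4.1), the new output has rms distance at most $D_{s+1}$ from $\mathcal U^*$. Stop after $\lceil\log(\nu D/\epsilon)\rceil$ rounds. Every round has $\kappa=2L/\nu$, and the terms $(2\sigma/(\nu D_s))^\gamma$ sum to $O((\sigma/\epsilon)^\gamma)$. ∎

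For $\gamma=2$, rms distance $r\le D/2$ thus costs $O\big(\frac{\sigma^2}{\nu^2r^2}+\frac{L^2}{\nu^2}\log\frac Dr\big)$. The bound of Cai et al. is $O\big(\frac{\sigma^2L\log(D/r)+L^3D^2}{\nu^3r^2}\big)$.

## 5 Applications and Discussion

Throughout this section, $F$ and $G$ are as in Section 2.

**Monte Carlo.** The model of Cai et al. (2022) has $F(\mathbf u)=\mathbb E\widehat F(\mathbf u,z)$, allows a seed $z$ to be used at several points, and assumes
$$\|\widehat F(\mathbf u,z)-F(\mathbf u)\|_{\rm rms}\le\sigma,\qquad\|\widehat F(\mathbf u,z)-\widehat F(\mathbf v,z)\|_{\rm rms}\le L\|\mathbf u-\mathbf v\|.\tag{5.1}$$
Sample averages give Assumption 3 with $\gamma=2$, up to a constant factor. Theorem 3.3 yields $O((\sigma^2+L^2D^2)/\epsilon^2)$ evaluations. For an average of $n$ operators satisfying the second bound in (5.1), each call also costs at most $2n$. Then (3.4) recovers the known $\widetilde O(n+\sqrt n\,\kappa)$.

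**Quantum sampling.** Suppose that the seed distribution can be prepared in superposition and that $\widehat F$ can be evaluated coherently at two points with the same seed. Inverse and controlled operations are allowed. We use the following result of Sidford and Zhang (2023), which builds on Cornelissen et al. (2022). Given such access to an $\mathbb R^d$-valued $X$ with $\|X-\mathbb EX\|_{\rm rms}\le s$, one can estimate $\mathbb EX$ with rms error $\tau\le s$ using $\widetilde O(\sqrt d\,s/\tau)$ expected queries.

**Corollary 5.1.** *Under (5.1) and this quantum access, rms residual $\epsilon$ can be attained with $\widetilde O(\sqrt d\,(\sigma+LD)/\epsilon)$ expected queries.*

*Proof.* The value call in Theorem 3.2 costs $\widetilde O(1+\sqrt d\,\sigma/\epsilon)$. Taking $X=\widehat F(\mathbf u,z)-\widehat F(\mathbf v,z)$, a difference call costs $\widetilde O(1+\sqrt d\,L/\delta)$. By (3.4), $\sum_kL/\delta_{(k)}=O(\kappa\log^3\kappa)$. ∎

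This is optimal up to logarithms when $\sigma=LD$ and $\epsilon\le c\sigma/\sqrt d$, for a small constant $c$. In that range, mean estimation with error $O(\epsilon)$ needs $\Omega(\sqrt d\,\sigma/\epsilon)$ quantum queries (Cornelissen et al., 2022). It reduces to (MI) with $G=0$ and $\widehat F(\mathbf u,z)=L\mathbf u-X(z)$. Taking $L\mathbf u_0$ to be the average of 100 samples gives the distance bound with probability at least $0.99$.

**Chosen seeds.** In simulation, the algorithm can often choose $z$. Let $F(\mathbf u)=\int_{[0,1]^s}\widehat F(\mathbf u,z)\,dz$, with $s$ fixed.

**Corollary 5.2.** *Suppose that $z\mapsto\widehat F(\mathbf u,z)$ is $\sigma$-Lipschitz and $z\mapsto\widehat F(\mathbf u,z)-\widehat F(\mathbf v,z)$ is $L\|\mathbf u-\mathbf v\|$-Lipschitz, both for the maximum norm on $z$. For fixed $L,D,\sigma$, rms residual $\epsilon$ can be attained with the following expected number of evaluations, independently of $d$:*
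$$O(\epsilon^{-1})\ \ (s=1),\qquad O\big(\epsilon^{-1}\log^{5/2}(1/\epsilon)\big)\ \ (s=2),\qquad O\big(\epsilon^{-2s/(s+2)}\big)\ \ (s\ge3).$$

*Proof.* Divide the cube into $m^s$ equal cells and sample once, independently, in each. For a $1$-Lipschitz integrand, the average has rms error at most $m^{-1-s/2}$. Apply Theorem 3.3 with $\gamma=2s/(s+2)$. ∎

For $s\ge3$, this matches the lower bound for randomized integration of one scalar Lipschitz function (Bakhvalov, 1959). For $s=1$, it matches the complexity with exact evaluations.

**Sums of operators.** The next statement applies, for example, to the successive corrections in a hierarchy of discretizations.

**Corollary 5.3.** *Let $F=F_1+\dots+F_n$ be monotone, where each $F_i$ is $L_i$-Lipschitz and need not be monotone. Put $L=\sum_iL_i$. Then rms residual $\epsilon$ can be attained while evaluating each $F_i$ at most*
$$1+O\big((L_i+\dots+L_n)D\epsilon^{-1}\log^2\kappa\big)$$
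*times, with a constant independent of $n$.*

*Proof.* Answer the value call exactly. In a difference call of tolerance $\delta$, omit every $F_i$ with $L_i+\dots+L_n\le\delta$. Apply Theorem 3.2. ∎

## 6 Tightness of the Complexity Bounds

The lower bounds already hold for $G=0$ and $\frac1L$-cocoercive $F$, meaning that
$$\langle F(\mathbf u)-F(\mathbf v),\mathbf u-\mathbf v\rangle\ge\tfrac1L\|F(\mathbf u)-F(\mathbf v)\|^2.$$
Fix $L,D,\epsilon$. Call a randomized algorithm a *dimension-free solver* if it has two properties. First, it returns $\hat{\mathbf u}$ with $\mathbb E\|F(\hat{\mathbf u})\|\le\epsilon$ on every such instance, in every dimension, for all oracles satisfying Assumptions 1 and 2. Second, its expected number of calls is bounded uniformly over these instances and oracles.

**Theorem 6.1.** *Let $\kappa$ exceed a sufficiently large absolute constant, and consider any dimension-free solver.*

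1. *There is an instance on which, with probability at least $1/2$,*
$$\mathcal N(\delta)\ge\frac{\delta D}{32\,\epsilon\sqrt{\log\kappa}}\qquad\text{for all }\delta\in\Big[\frac{16\,\epsilon\sqrt{\log\kappa}}{D},\,L\Big].$$
2. *Under Assumption 3, its worst-case expected cost is $\Omega((\sigma/\epsilon)^\gamma+\kappa)$. If $\gamma=1$, it is also $\Omega(\min\{1,\frac{\sigma}{LD}\}\,\kappa\sqrt{\log\kappa})$.*
3. *Under Assumption 3, if the solver makes only value calls, its worst-case expected cost is $\Omega((\frac\sigma{LD})^\gamma\kappa^{1+\gamma/2})$.*

The proof is in Appendix B. It follows that Theorem 3.3 is optimal up to a constant for $\gamma<1$ and every $\sigma$, and for $\gamma>1$ whenever $\sigma\ge LD$. Its dependence on $\epsilon$ is optimal for all $\gamma\ne1$.

## 7 Conclusion

When operator differences can be estimated, the number of iterations and the price of accuracy add. For power costs this determines the optimal dimension-free dependence on $\epsilon$, except for the logarithmic factor at $\gamma=1$, whose exponent lies between $1/2$ and $5/2$. We have not determined that exponent, nor the optimal dependence on $\sigma$ when $\gamma>1$ and $\sigma\ll LD$. We have not optimized $P$ and $\eta_0$, and make no claim about practical performance.

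## Appendix A. Omitted Proofs from Section 3

Fix a stage $J\ge5$ and write $\lambda=\lambda_J\le1/2$ and $\mu=\mu_J$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, independent of $J,\theta,P,\eta_0$ and $d$.

### A.1 The averaging kernel

The definition of $\theta_j$ gives, for $0\le j,q\le J$,
$$\max\{\theta,(1+j)^{-2}\}\le\theta_j\le\tfrac54,\qquad\theta_J\ge1,\qquad\theta_q\le(1+|q-j|)^2\theta_j.\tag{A.1}$$
The denominator of $c_j$ lies in $[1,4]$. Since $\theta/(1-2^{-\theta})+\pi^2/3\le5$, it follows that
$$\tfrac14\theta_j2^{-\alpha j}\le c_j\le\theta_j2^{-\alpha j},\qquad\sum_{j\le q}c_j2^j\le5\cdot2^{\theta q}.\tag{A.2}$$

Put $\rho=(1-2^{-J-1})^{-1/2}$. Then $\rho-1\asymp2^{-J}$ and $e^{1/2}\le\rho^{2^{J+1}}\le2$.

For $\omega\in[-\pi,\pi]$, write $t=\rho e^{\mathrm i\omega}$. Let $q=q(\omega)$ be the largest $q\in\{0,\dots,J\}$ with $|\omega|\le\pi2^{-q}$. Integrals are with respect to $d\omega/2\pi$, so the frequencies with a given $q$ have measure at most $2^{-q}$. From $|1-t|^2=(\rho-1)^2+\rho|1-e^{\mathrm i\omega}|^2$ and $|1-t^n|\le n\rho^n|1-t|$, we get
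$$|1-t|\asymp2^{-q},\qquad|1-t^{2^j}|\lesssim\min\{1,2^{j-q}\}\quad(0\le j\le J).\tag{A.3}$$

For a sequence indexed by $\mathbb Z$, define
$$\hat{\mathbf f}(\omega)=\sum_k\mathbf f_kt^k,\qquad\|\mathbf f\|_\star^2=\int\theta_q^{-2}\|\hat{\mathbf f}\|^2.$$
Parseval's identity reads $\int\|\hat{\mathbf f}\|^2=\sum_k\rho^{2k}\|\mathbf f_k\|^2$.

Let $I\subseteq(-\infty,n]$ be an integer interval and let $j\le J$. Suppose that $|I|\le2^j$ or that $j=J$. The geometric sum formula and (A.3) give $|\sum_{k\in I}t^k|\lesssim\rho^n2^{\min\{q,j\}}$. By (A.1),
$$\|1_I\|_\star^2\lesssim\rho^{2n}2^j\sum_q2^{-|q-j|}\theta_q^{-2}\lesssim\rho^{2n}2^j\theta_j^{-2}.\tag{A.4}$$

Set $\mathbf v_k=\mathbf v_0$ for $k<0$. Unrolling the moving averages gives
$$(1-\lambda)\sum_jc_j\mathbf h_{k-1}^j=\sum_{l\ge1}w_l\mathbf v_{k-l},\qquad w_l=(1-\lambda)\sum_jc_j2^{-j}(1-2^{-j})^{l-1},$$
with the convention $0^0=1$. The weights $w_l$ are nonnegative and sum to $1-\lambda$. Let $K(\omega)=1-\sum_lw_lt^l$.

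**Lemma A.1.** *We have $\sum_lw_l\rho^{2l}\le1$, $\ |K|\lesssim2^{-\alpha q}$, and $\operatorname{Re}K\gtrsim\theta_q2^{-\alpha q}$.*

*Proof.* For $p=2^{-j}$ and $|z|\le\rho^2$, let
$$\phi_j(z)=\sum_{l\ge1}p(1-p)^{l-1}z^l,\qquad\text{so that}\qquad1-\phi_j(z)=\frac{1-z}{1-(1-p)z}.$$
Then $\phi_j(\rho^2)=(1-2^{j-J-1})^{-1}\le1+2^{j-J}$. By (A.2), $\sum_lw_l\rho^{2l}\le(1-\lambda)(1+\lambda)\le1$.

For the second claim, note that $|\phi_j(t)|\le2$ and $|1-(1-p)t|\ge1-(1-p)\rho^2\ge p/2$. Hence $|1-\phi_j(t)|\lesssim\min\{1,2^{j-q}\}$. Since $K=\lambda+(1-\lambda)\sum_jc_j(1-\phi_j(t))$, (A.2) gives
$$|K|\lesssim\lambda+2^{-q}\sum_{j\le q}c_j2^j+\sum_{j>q}c_j\lesssim2^{-\alpha q}.$$

For the third claim, Cauchy–Schwarz and the first claim give $\sum_lw_l\rho^l\le\sqrt{1-\lambda}\le1-\lambda/2$. Therefore
$$\operatorname{Re}K\ge\frac\lambda2+\sum_lw_l(1-\cos l\omega)\ge\frac\lambda2+\frac{c_q}2\operatorname{Re}\big(1-\phi_q(e^{\mathrm i\omega})\big).$$
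Both terms are nonnegative, and the first suffices if $q=J$. If $q<J$, put $p=2^{-q}$ and $s=1-e^{\mathrm i\omega}$. Then $|s|\ge2|\omega|/\pi>p$, so
$$|1-\phi_q(e^{\mathrm i\omega})|=\frac{|s|}{|p+(1-p)s|}\ge1.$$
As $|\phi_q(e^{\mathrm i\omega})|\le1$, we have $\operatorname{Re}(1-\phi_q)\ge\frac12|1-\phi_q|^2\ge\frac12$. Now apply (A.2). ∎

### A.2 Residuals and movement are bounded by the errors

The next lemma is deterministic and uses no Lipschitz condition.

**Lemma A.2.** *Let $A$ be maximal monotone. Let $\mathbf a_k\in A(\mathbf v_k)$ for $k\in\mathbb Z$, with $(\mathbf v_k,\mathbf a_k)$ constant for $k\le0$. Suppose that*
$$\mathbf v_k+\eta\mathbf a_k=\lambda\mathbf u_0+\sum_{l\ge1}w_l\mathbf v_{k-l}+\mathbf f_k\qquad(k\in\mathbb Z),\tag{A.5}$$
*where $\mathbf f_k=0$ for all large $k$. Put $\mathbf b_k=\mathbf a_k+\mu(\mathbf v_k-\mathbf u_0)$. Then*
$$\eta^2\sum_k\rho^{2k}\|\mathbf b_k\|^2\lesssim\|\mathbf f\|_\star^2,\tag{A.6}$$
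*and for every $0\le j\le J$,*
$$2^j\sum_{k\in2^j\mathbb Z}\rho^{2k}\|\mathbf v_k-\mathbf v_{k-2^j}\|^2\lesssim4^{\alpha j}\|\mathbf f\|_\star^2.\tag{A.7}$$

*Proof.* Choose $\bar{\mathbf v}$ and $\bar{\mathbf a}\in A(\bar{\mathbf v})$ with $\bar{\mathbf a}+\mu(\bar{\mathbf v}-\mathbf u_0)=0$. Put $\mathbf x_k=\mathbf v_k-\bar{\mathbf v}$ and $\mathbf d_k=\eta(\mathbf a_k-\bar{\mathbf a})$. Then
$$\mathbf x_k+\mathbf d_k=\sum_lw_l\mathbf x_{k-l}+\mathbf f_k,\qquad\eta\mathbf b_k=\mathbf d_k+\lambda\mathbf x_k.$$
Monotonicity gives, for all $k,l$,
$$\langle\mathbf x_k,\mathbf d_k\rangle\ge0,\qquad\langle\mathbf x_k-\mathbf x_l,\mathbf d_k-\mathbf d_l\rangle\ge0.\tag{A.8}$$

*Convergence of the transforms.* For large $k$, the first inequality in (A.8) implies $\max\{\|\mathbf x_k\|,\|\mathbf d_k\|\}\le\sum_lw_l\|\mathbf x_{k-l}\|$. Induction using $\sum_lw_l\rho^{2l}\le1$ shows that both norms are $O(\rho^{-2k})$ as $k\to\infty$. The sequences are constant for $k\le0$. All transforms therefore converge absolutely, and
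$$K\hat{\mathbf x}+\hat{\mathbf d}=\hat{\mathbf f}.$$

*The multiplier.* Define
$$M(\omega)=2^{-\alpha J}+\sum_{j=0}^J\frac{2^{-\alpha j}}{\theta_j}|1-t^{2^j}|^2.$$
We claim that $M\asymp2^{-\alpha q}/\theta_q$. By (A.1), (A.3) and $3/4\le\alpha\le1$,
$$M\lesssim\frac{2^{-\alpha q}}{\theta_q}\Big(1+\sum_{l\in\mathbb Z}2^{-\alpha l}(1+|l|)^2\min\{1,4^l\}\Big)\lesssim\frac{2^{-\alpha q}}{\theta_q}.$$
If $q<J$, then $2^q|\omega|\in(\pi/2,\pi]$. Hence $|1-t^{2^q}|\ge1$, and the term $j=q$ gives the lower bound. If $q=J$, the constant term gives it, because $\theta_J\ge1$.

By Parseval's identity, $\int M\operatorname{Re}\langle\hat{\mathbf x},\hat{\mathbf d}\rangle$ equals
$$\sum_k\rho^{2k}\Big[2^{-\alpha J}\langle\mathbf x_k,\mathbf d_k\rangle+\sum_j\frac{2^{-\alpha j}}{\theta_j}\langle\mathbf x_k-\mathbf x_{k-2^j},\mathbf d_k-\mathbf d_{k-2^j}\rangle\Big],$$
which is nonnegative by (A.8). Substitute $\hat{\mathbf d}=\hat{\mathbf f}-K\hat{\mathbf x}$ and put $X^2=\int4^{-\alpha q}\|\hat{\mathbf x}\|^2$. Lemma A.1 and Cauchy–Schwarz give
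$$X^2\lesssim\int M\operatorname{Re}K\,\|\hat{\mathbf x}\|^2\le\int M\|\hat{\mathbf x}\|\|\hat{\mathbf f}\|\lesssim X\|\mathbf f\|_\star.$$
Thus $X\lesssim\|\mathbf f\|_\star$. Since $\eta\hat{\mathbf b}=\hat{\mathbf f}-(K-\lambda)\hat{\mathbf x}$ and $|K-\lambda|\lesssim2^{-\alpha q}$, (A.6) follows.

*Movement.* Put $n=2^j$ and $\mathbf z_k=\mathbf x_k-\mathbf x_{k-n}$. Let $\omega_s=\omega+2\pi s/n$, reduced modulo $2\pi$ to $[-\pi,\pi]$, and let $q_s=q(\omega_s)$. The sequence $\mathbf z1_{n\mathbb Z}$ has transform $\frac1n\sum_{s=0}^{n-1}\hat{\mathbf z}(\omega_s)$, which has period $2\pi/n$. The left side of (A.7) therefore equals
$$\int_{|\omega|\le\pi/n}\Big\|\sum_{s=0}^{n-1}\hat{\mathbf z}(\omega_s)\Big\|^2.$$
By (A.3),
$$\|\hat{\mathbf z}(\omega_s)\|\lesssim2^{\alpha\min\{q_s,j\}}\cdot2^{-\alpha q_s}\|\hat{\mathbf x}(\omega_s)\|.$$
For $|\omega|\le\pi/n$ and $s\ge1$, we have $|\omega_s|\ge\pi\min\{s,n-s\}/n$, so $2^{q_s}\le n/\min\{s,n-s\}$. Since $2\alpha\ge3/2$, this gives $\sum_s4^{\alpha\min\{q_s,j\}}\lesssim n^{2\alpha}$. Cauchy–Schwarz in $s$ bounds the integral by a constant times $n^{2\alpha}X^2$, which proves (A.7). ∎

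### A.3 One stage

Condition on the history before a stage, and let $\mathbf g_0\in G(\mathbf v_0)$. For $1\le k\le N$, put $\mathbf g_k=(\mathbf y_k-\mathbf v_k)/\eta\in G(\mathbf v_k)$. Define
$$\boldsymbol\xi=\widetilde F_0-F(\mathbf v_0),\qquad\mathbf a_k=F(\mathbf v_k)+\mathbf g_k+\boldsymbol\xi,\qquad\mathbf b_k=\mathbf a_k+\mu(\mathbf v_k-\mathbf u_0).$$

**Lemma A.3.** *There are absolute constants $P$ and $\eta_0\le1/16$ such that, for admissible tolerances, the returned index $k$ satisfies $\|\mathbf b_k\|_{\rm rms}\le\|\mathbf b_0\|/9$.*

*Proof.* For $1\le k\le N$, let
$$\Delta_k=F(\mathbf v_k)-F(\mathbf v_{k-1}),\qquad\mathbf e_k=\widetilde F_k-F(\mathbf v_k)-\boldsymbol\xi,$$
and set both to zero for all other $k$. Define
$$\mathbf f_k=\eta\Big[\mathbf b_01_{k\le0}+(\Delta_k-\Delta_{k-1})+(\mathbf e_{k-2}-2\mathbf e_{k-1})\Big].\tag{A.9}$$
Take $A=F+G+\boldsymbol\xi$. Equation (A.5) holds for $1\le k\le N$ by the update rule. It holds for $k\le0$ with $(\mathbf v_k,\mathbf a_k)=(\mathbf v_0,\mathbf a_0)$. For the analysis, define $(\mathbf v_k,\mathbf a_k)$ for $k>N$ by solving (A.5) with the resolvent of $A$. Lemma A.2 then applies to every realization.

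Let $\mathcal E=(\mathbb E\|\mathbf f\|_\star^2)^{1/2}$. This is finite, because Assumption 2 and Lipschitz continuity show inductively that the $N$ iterates and estimates are square integrable. We bound the three terms in the bracket of (A.9).

*Initial residual.* By (A.4) with $j=J$ and $n=0$, its $\star$-norm is $\lesssim2^{J/2}\|\mathbf b_0\|$.

*Explicit step.* This term has transform $(1-t)\hat\Delta$, and $|1-t|/\theta_q\lesssim2^{-q}(1+q)^2\lesssim1$. By Lipschitz continuity and (A.7) with $j=0$, its $\star$-norm is $\lesssim L\|\mathbf f\|_\star$.

*Estimation errors.* This term has transform $(t^2-2t)\hat{\mathbf e}$, so its $\star$-norm is $\lesssim\|\mathbf e\|_\star$. Let $\boldsymbol\zeta_m$ be the error of the call in iteration $m$. Unrolling line 4 of Algorithm 1 gives
$$\mathbf e=\sum_{m=1}^N\boldsymbol\zeta_m1_{I_m},\qquad I_m=\begin{cases}[m,m+2^{j(m)}),&j(m)<J,\\ [m,N],&j(m)=J.\end{cases}$$
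Assumption 2 and (A.7) imply
$$S_j:=\Big(2^j\sum_{m:\,j(m)=j}\mathbb E\|\boldsymbol\zeta_m\|^2\Big)^{1/2}\lesssim2^{\alpha j}\delta_j\,\mathcal E.$$
Intervals of level $j$ have length at most $P2^j$, and each index lies in at most $P$ of them. Using $\theta_q\ge\theta$ and the triangle inequality over levels,
$$(\mathbb E\|\mathbf e\|_\star^2)^{1/2}\le\theta^{-1}\rho^NP\sum_jS_j.$$
If the calls are conditionally unbiased, the $\boldsymbol\zeta_m$ are orthogonal in mean square. In that case (A.4) gives
$$\mathbb E\|\mathbf e\|_\star^2=\sum_m\mathbb E\|\boldsymbol\zeta_m\|^2\,\|1_{I_m}\|_\star^2\lesssim\rho^{2N}\sum_jS_j^2/\theta_j^2.$$
Since $\rho^N\le2^P$, either form of admissibility yields $(\mathbb E\|\mathbf e\|_\star^2)^{1/2}\lesssim P2^PL\,\mathcal E$.

*Conclusion.* Combining the three bounds gives, for an absolute constant $C_1$,
$$\mathcal E\le C_1\eta2^{J/2}\|\mathbf b_0\|+C_1P2^P\eta_0\,\mathcal E.$$
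If $\eta_0\le1/(2C_1P2^P)$, the last term can be absorbed. Then (A.6) gives
$$\sum_k\rho^{2k}\,\mathbb E\|\mathbf b_k\|^2\le C_22^J\|\mathbf b_0\|^2,$$
where $C_2$ does not depend on $P$. Each of the $2^J$ possible output indices has $\rho^{2k}\ge e^{(P-1)/2}$. The returned index therefore satisfies $\mathbb E\|\mathbf b_k\|^2\le C_2e^{-(P-1)/2}\|\mathbf b_0\|^2$. Choose $P$ so that this factor is at most $1/81$, and then choose $\eta_0$. ∎

### A.4 Proof of Theorem 3.1

Let $\mathbf v^{(J)}$ be the point held after stage $J$, with $\mathbf v^{(4)}$ the point from line 2 of Algorithm 2. Let $\mathbf g^{(J)}\in G(\mathbf v^{(J)})$ come from the resolvent step that produced it. Put
$$\mathbf r_J=F(\mathbf v^{(J)})+\mathbf g^{(J)}+\mu_J(\mathbf v^{(J)}-\mathbf u_0).$$
We prove by induction that $\|\mathbf r_J\|_{\rm rms}\le\mu_JD$. By (2.1), this implies $\|\mathbf v^{(J)}-\mathbf u_0\|_{\rm rms}\le2D$. By (3.1), $\epsilon/24\le\mu_JD/4$ for all $J\le J_*$.

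For $J=4$, we have $\mathbf r_4=F(\mathbf v^{(4)})-\bar F$. Using (2.1) and $\mu_4\ge4L$,
$$\|\mathbf r_4\|\le\tfrac14\|\mathbf r_4\|+\tfrac14\mu_4\operatorname{dist}(\mathbf u_0,\mathcal U^*)+\|\bar F-F(\mathbf u_0)\|.$$
Hence $\|\mathbf r_4\|_{\rm rms}\le\frac23\mu_4D$.

Assume the claim for $J-1$. In stage $J$,
$$\|\boldsymbol\xi\|_{\rm rms}\le\frac{\epsilon}{24}+\frac{\mu_J}8\cdot2D\le\frac{\mu_JD}2,$$
$$\|\mathbf b_0\|_{\rm rms}\le\mu_{J-1}D+2(\mu_{J-1}-\mu_J)D+\|\boldsymbol\xi\|_{\rm rms}\le\frac92\mu_JD.$$
At the returned index, $\mathbf r_J=\mathbf b_k-\boldsymbol\xi$. Lemma A.3 therefore gives $\|\mathbf r_J\|_{\rm rms}\le\mu_JD$, which completes the induction.

Finally, $\|\operatorname{res}(\mathbf v^{(J_*)})\|_{\rm rms}\le3\mu_{J_*}D\le\epsilon$. Only the rms bound on the initial distance was used. The number of iterations is at most $2P2^{J_*}=O(\kappa^{1/\alpha})$. ∎

## Appendix B. Omitted Proofs from Section 6

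We use a direct sum of shift operators with different strengths. Shift operators appear in the fixed-point lower bounds of Park and Ryu (2022) and Bravo and Contreras (2024). Hiding the next coordinate of a chain inside the oracle error follows Arjevani et al. (2023).

Fix an integer $B\ge1$ and put $R=D/\sqrt B$. Choose strengths $\ell_1,\dots,\ell_B\le L/2$ such that
$$n_b:=\lfloor\ell_bR/(8\epsilon)\rfloor\ge1\qquad(1\le b\le B).$$
A call is *fine for block $b$* if it is a difference call with $\delta<\ell_b$, or a value call with $\tau<\ell_bD/\sqrt{n_b}$.

**Lemma B.1.** *For every dimension-free solver there is an instance on which, with probability at least $1/2$, it makes at least $n_b$ fine calls for every block $b$. If $B=n_1=1$, this holds even when only value calls count as fine.*

*Proof.* *The operator.* Work in $(\mathbb R^m)^B$ with $\mathbf u_0=0$, where $m$ will be large. Consider one block and omit its index. Put $a=R/\sqrt n$, $\beta=a/(2n)$ and $\psi(s)=\min\{(s-\beta)_+,a\}$. Choose distinct coordinates $i_1,\dots,i_n$ uniformly at random, independently in each block. Let $\Pi$ be the projection onto the ball of radius $R$, let $\mathsf e_i$ denote the standard basis vectors, and define
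$$T(\mathbf x)=a\,\mathsf e_{i_1}+\sum_{k=1}^{n-1}\psi\big((\Pi\mathbf x)_{i_k}\big)\,\mathsf e_{i_{k+1}}.$$
The map $T$ is nonexpansive and takes values in the ball of radius $R$, so it has a fixed point there. Consequently $F=\bigoplus_b\ell_b(\mathrm{Id}-T_b)$ is $\frac1L$-cocoercive and has a zero within distance $D$ of $\mathbf u_0$.

*A small residual requires the last coordinate.* Let $\mathbf y=\Pi\mathbf x$ and $\mathbf r=T(\mathbf x)-\mathbf y$. Since $T(\mathbf x)$ lies in the ball, $\|\mathbf r\|\le\|T(\mathbf x)-\mathbf x\|$. The function $\psi$ is nondecreasing and satisfies $\psi(s)\ge s-\beta$ for $s\le a$. By induction on $k$,
$$y_{i_k}\ge a-(k-1)\beta-\sum_{l\le k}|r_{i_l}|.$$
If $y_{i_n}\le\beta$, then $\sum_{l\le n}|r_{i_l}|\ge a/2$, and so
$$\ell\|\mathbf x-T(\mathbf x)\|\ge\frac{\ell a}{2\sqrt n}=\frac{\ell R}{2n}\ge4\epsilon.\tag{B.1}$$

*The oracle.* Let $T^{[k]}$ retain only the output coordinates $i_1,\dots,i_k$ of $T$. This map depends only on $i_1,\dots,i_k$. The oracle keeps a counter $k_b$ for each block, initially zero. A submitted point *guesses* if, in some block, its projection exceeds $\beta$ at a coordinate $i_k$ with $k>k_b$.

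From the first guess onward, the oracle answers exactly. Before that, it increments $k_b$, up to $n_b$, for every block for which the call is fine. It then answers using $\bigoplus_b\ell_b(\mathrm{Id}-T_b^{[k_b]})$.

These answers are valid. Without a guess, fine blocks are answered exactly. In any other block, the omitted map is $\ell_b$-Lipschitz. At the submitted points it has at most one nonzero coordinate, of size at most $\ell_bR/\sqrt{n_b}$. A difference call therefore has error at most $\delta\|\mathbf u-\mathbf v\|$. A value call has error at most $\tau/\sqrt B$ in each block, and hence at most $\tau$.

*Guesses are unlikely.* Consider the run in which the oracle always uses the truncated maps. It agrees with the true run until the first guess. In this run, given the past and the revealed coordinates, each unrevealed coordinate is uniform among those not yet revealed in its block. A projected point has at most $R^2/\beta^2=4n^3$ coordinates above $\beta$. Any one point thus guesses with probability at most $\sum_b4n_b^4/(m-n_b)$.

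Let the integer $Q$ bound the solver's expected number of calls. There are three bad events:

- The solver makes more than $8Q$ calls. This has probability at most $1/8$.
- It makes at most $8Q$ calls, and one of the at most $16Q+1$ submitted or returned points guesses. For large $m$, this has probability at most $1/8$.
- Its output has $\|F(\hat{\mathbf u})\|\ge4\epsilon$. This has probability at most $1/4$.

Outside these events, (B.1) shows that the projected output exceeds $\beta$ at the last coordinate of every block. Since it does not guess, $k_b=n_b$ for all $b$. Averaging gives a fixed choice of coordinates for which this happens with probability at least $1/2$.

If $B=n_1=1$, then $T$ is constant. Difference calls can then be answered exactly without incrementing the counter, which proves the last claim. ∎

**Proof of Theorem 6.1.** *Part 1.* Let $B$ be the largest integer with $2^B\le\kappa/(8\sqrt{\log\kappa})$, and take $\ell_b=2^{-b}L$. Then $B=\Theta(\log\kappa)$, $B\le\log\kappa$, and every $n_b$ is at least $1$. Moreover,
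$$n_b\ge\frac{\ell_bD}{16\epsilon\sqrt B},\qquad\ell_B<\frac{16\epsilon\sqrt{\log\kappa}}D.$$
For each $\delta$ in the stated range, some $b$ satisfies $\delta/2\le\ell_b\le\delta$. Every call that is fine for this block is counted by $\mathcal N(\delta)$. Lemma B.1 gives the claim.

*Part 2.* With $B=1$ and $\ell_1=L/2$, Lemma B.1 forces $\lfloor\kappa/16\rfloor$ calls. With $B=1$ and $\ell_1=8\epsilon/D$, it forces a value call with $\tau<8\epsilon$. The worse of these two instances has expected cost $\Omega(\kappa+(\sigma/\epsilon)^\gamma)$.

For $\gamma=1$, use the instance of Part 1 and put $s=\min\{1,\sigma/(LD)\}$. A call that is fine for block $b$ costs at least $s2^b$. Its cost is therefore at least $\frac s2\sum2^b$, where the sum runs over all blocks for which it is fine. With probability at least $1/2$, the total cost is at least
$$\frac s2\sum_{b=1}^B2^bn_b\ge\frac{s\kappa\sqrt B}{32}.$$

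*Part 3.* Take $B=1$ and $\ell_1=L/2$, so that $n_1=\lfloor\kappa/16\rfloor$. With probability at least $1/2$, the solver makes $n_1$ value calls of tolerance below $LD/(2\sqrt{n_1})$. They cost at least $n_1\big(2\sigma\sqrt{n_1}/(LD)\big)^\gamma$ in total. ∎
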